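# A Converse Output Error Bound for the Compression of Generic Deep State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deep state-space models (Deep SSMs) built from linear quadratic-output blocks, residual connections and layer normalization. Sakamoto and Sato bounded the output error of a compressed model by a weighted sum of layerwise errors. We prove a converse. For almost every Deep SSM whose block orders are at least its width $m\ge2$, any model of the same width and depth with a small worst-case output error reproduces every layer, up to rotations, to within a constant multiple of that error. The constant is not explicit and may depend on the horizon. It is independent of the reduced orders and parameters, and it is uniform over a neighborhood that contains models of arbitrarily large order. We also construct, for any $n_1,\dots,n_\xi$, a depth-$\xi$ model with $n_i+m$ states in layer $i$ whose states cannot be moved between layers. On horizons $L\ge4\max_i n_i$, every model of the same width and depth with fewer than $n_i$ states in some layer $i$ has an error bounded below independently of the orders and of $L$. Hence giving shallow layers the larger orders can cost a factor arbitrarily close to $\xi$ in total state dimension, and it never costs more.

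## I. Introduction

Deep state-space models (Deep SSMs) [2], [3] process long sequences by alternating linear recurrences with static nonlinearities. Their cost grows with the state dimensions, which model order reduction (MOR) can lower after training. Existing methods reduce the blocks by balanced truncation [4] or prune states using layer-adaptive scores [5], [6].

Sakamoto and Sato [1] related such layerwise errors to the error of the whole model. For Deep SSMs with linear quadratic-output (LQO) blocks, they bounded the output error by a weighted sum of layerwise $h^2$ errors. Since the weights favor shallow layers, they proposed giving those layers larger reduced orders.

Their bound shows that accurate layers are sufficient, but leaves open whether they are necessary. A retrained model might cancel a large error of one layer in the next, move a filter to another layer, or approach the original along a sequence of diverging parameters. Any of these could make end-to-end compression arbitrarily better than layerwise MOR.

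The closest earlier results concern exact identifiability. They cover linear–static–linear cascades [7], sigmoidal networks [8], polynomial networks [9], [10] and normalized decoders [11]. In [12], identifiability is used to pass from end-to-end equivariance to layerwise equivariance. Compression needs a stable form of identifiability, and inverse stability fails for neural networks in general [13]. The state lower bounds of [14] apply to multi-layer SSMs at finite precision, with one state dimension common to all layers. To our knowledge, neither a converse of the bound in [1] nor a lower bound on the order of each individual layer was known.

Our contributions are as follows. All comparisons are between models of equal width $m\ge2$ and depth $\xi$, in the worst case over bounded inputs.

- We prove that, near almost every Deep SSM with orders at least $m$, a small output error is equivalent to the largest layerwise error, up to rotations and non-explicit constants (Theorems 1 and 2). The constants may depend on the horizon, but do not when the reference model is memoryless. Consequently, at small errors, arbitrary retraining gains at most a constant factor over optimal layerwise reduction with $m$ spare states per layer and quadratic outputs of unrestricted rank (Corollary 1).
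- We show that any allocation of orders can be necessary, up to $m$ states per layer (Theorem 3). The worst-case price of favoring shallow layers is therefore exactly the factor $\xi$. Choosing the orders by minimizing the bound of [1] can leave a constant error where vanishing error is attainable (Corollary 2).

The proof freezes the past and studies the output as an algebraic function of the current input. Each normalization adjoins one square root, and we recover the layers from the resulting tower of fields. The idea of reading layers from complex singularities is due to Fefferman [8]. Here it is combined with degree bounds that survive limits.

Section II recalls the model, and Section III defines the errors and the genericity condition. Section IV proves the converse, Section V applies it to model reduction, and Section VI concludes. The algebraic proofs are in the appendices.

*Notation.* For vectors, $\|\cdot\|$ is the Euclidean norm. For sequences, $\|s\|_\infty=\max_{0\le k<L}\|s_k\|$. For a map $Z$ between sequences, $\|Z\|_L=\sup_{\|s\|_\infty\le1}\|Z(s)\|_\infty$. We write $\partial$ for a derivative, $\mathbf 1$ for the all-ones vector and $\mathbf e_1$ for the first unit vector. The transpose $\top$ never includes conjugation.

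## II. Deep SSMs with LQO systems

Fix a width $m\ge2$, a depth $\xi\ge1$ and $\varepsilon>0$. An LQO block $\mathcal S$ of order $n$ is
$$
x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k+\big(\|U_1x_k\|^2,\dots,\|U_mx_k\|^2\big)^\top,\qquad x_{-1}=0 .
$$
Here $u_k\in\mathbb R^m$, the matrix $A\in\mathbb C^{n\times n}$ is diagonal and Schur stable, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{m\times n}$ and $U_l\in\mathbb C^{c\times n}$. Its Volterra kernels are $h_1[t]=CA^tB$ and a quadratic kernel $h_2$, and $\|\mathcal S\|_{h^2_L}^2=\|h_1\|_{\ell^2_L}^2+\|h_2\|_{\ell^2_L}^2$.

A Deep SSM $\mathcal N$ connects blocks $\mathcal S^{(1)},\dots,\mathcal S^{(\xi)}$ by
$$
u^{(1)}=s_{\rm in},\qquad u^{(i+1)}_k=\mathrm{LN}_i\big(u_k^{(i)}+\operatorname{Re}y_k^{(i)}\big),\qquad s_{\rm out}=u^{(\xi+1)} .
$$
Layer normalization (LN) is
$$
\mathrm{LN}_i(w)=\gamma_1^{(i)}\odot\frac{\Pi w}{\sqrt{\|\Pi w\|^2/m+\varepsilon}}+\gamma_2^{(i)},\qquad \Pi=I-\tfrac1m\mathbf 1\mathbf 1^\top .
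$$

Suppose that only the blocks are replaced and that all block inputs have $\ell^2_L$ norm at most $b$. By [1, Cor. 1], the output error is at most $b\sqrt{1+b^2}\,f$, where
$$
f=\sum_{i=1}^\xi\tilde G_i\|\mathcal S^{(i)}-\hat{\mathcal S}^{(i)}\|_{h^2_L},\qquad
\tilde G_i=\omega^{\xi-i+1}\prod_{j>i}\Big(1+\sqrt L\big(\|h_1^{(j)}\|_{\ell_L^2}+2b\|h_2^{(j)}\|_{\ell^2_L}\big)\Big), \tag{1}
$$
and $\omega$ is the largest Lipschitz constant of the maps $\mathrm{LN}_i$.

Below, a competing model $\hat{\mathcal N}$ shares only $m$, $\xi$, $\varepsilon$ and the input with $\mathcal N$. Its orders, its ranks $c$, its blocks and its LN parameters are arbitrary.

## III. Problem setting

### A. Output error and layerwise error

Put $d=m-1$, and let the columns of $V\in\mathbb R^{m\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$
z_k^{(i)}=\frac{V^\top(u_k^{(i)}+\operatorname{Re}y_k^{(i)})}{\sqrt{m\varepsilon}},\qquad s_k^{(i)}=\Phi(z_k^{(i)}),\qquad \Phi(z)=\frac z{\sqrt{1+\|z\|^2}} .
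$$
Then
$$
u_k^{(i+1)}=W_is_k^{(i)}+\gamma_2^{(i)},\qquad W_i=\sqrt m\operatorname{diag}(\gamma_1^{(i)})V .
$$
We call the LN parameters *nondegenerate* if every matrix $[W_i\ \ \gamma_2^{(i)}]$ is invertible. This holds for almost all LN parameters.

Set $s^{(0)}=s_{\rm in}$ and $z^{(\xi+1)}=s_{\rm out}$. For $1\le i\le\xi+1$, the *layer map* $Z_i:s^{(i-1)}\mapsto z^{(i)}$ is a causal polynomial map of degree at most two.

The map $\Phi$ commutes with orthogonal matrices. For $R=(R_1,\dots,R_\xi)\in O(d)^\xi$, with $R_0=R_{\xi+1}=I$, the maps
$$
(R\cdot Z)_i=R_i\circ Z_i\circ R_{i-1}^\top
$$
therefore give the same output as the $Z_i$. We call this operation a rotation. We compare the two quantities
$$
e=\sup_{\|s_{\rm in}\|_\infty\le1}\|s_{\rm out}-\hat s_{\rm out}\|_\infty,\qquad
\Delta=\min_R\max_{1\le i\le\xi+1}\|(R\cdot\hat Z)_i-Z_i\|_L .
$$

**Remark 1.** The raw $h^2$ error cannot appear in a lower bound, because adding a matrix with identical rows to $C$ leaves the output unchanged. For fixed $L$ and LN parameters, $\|\hat Z_i-Z_i\|_L$ is a seminorm of the difference of the Volterra kernels. It is thus equivalent to the $h^2_L$ error modulo the kernels that do not affect $Z_i$.

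### B. Regular chains and admissible models

A *chain* is a tuple $q=(q_1,\dots,q_{\xi+1})$ of real polynomial maps
$$
q_i(s)=p_i+J_is+H_i(s),
$$
where $H_i$ is homogeneous quadratic and the successive dimensions are $m,d,\dots,d,m$. For $v\in\mathbb R^m$, put
$$
s_0=v,\qquad z_i=q_i(s_{i-1}),\qquad s_i=\Phi(z_i),\qquad F_q(v)=z_{\xi+1}.
$$
Rotations act on chains as above. We write $|q|=\max_i\sup_{\|s\|\le1}\|q_i(s)\|$ and $|F|=\sup_{\|v\|\le1}\|F(v)\|$.

To pass to complex inputs, let $X_0=\mathbb C^m$ and define successively
$$
\rho_i=1+z_i^\top z_i,\qquad X_i=\{(x,\sigma_i)\in X_{i-1}\times(\mathbb C\setminus\{0\}):\sigma_i^2=\rho_i(x)\},\qquad s_i=z_i/\sigma_i .
$$
Each $X_i$ is a smooth affine variety with local coordinate $v$. A point of $X_{i-1}$ is *good* if $\partial z_i$ has rank $d$ there. We call level $i\le\xi$ *regular* if the following hold.

- **(R1)** $\partial H_i$ has rank $d$ somewhere, and $J_i$ is invertible if $i\ge2$.
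- **(R2)** For every real symmetric $Q\ne0$, the function $1+z_i^\top Qz_i$ vanishes at a good point of $X_{i-1}$.
- **(R3)** Some $v^\star\in\mathbb C^m$ has $2^{i-1}$ preimages in $X_{i-1}$, the function $\rho_i$ vanishes at exactly one of them, and that point is good.

A chain is *regular* if all its levels are regular and $J_{\xi+1}$ is injective.

Given a Deep SSM, an input $u$ and a time $k$, fix $u_0,\dots,u_{k-1}$. The maps $s_k^{(i-1)}\mapsto z_k^{(i)}$ then form the *frozen chain* $q^{u,k}$, and $s_{{\rm out},k}=F_{q^{u,k}}(u_k)$. The quadratic parts $H_i$ depend on neither $u$ nor $k$.

A Deep SSM is *admissible* if, along the zero input:

- **(A1)** the closure of $\{q^{0,k}:k\ge0\}$ consists of regular chains;
- **(A2)** $\partial F_{q^{0,k}}(0)$ has rank $d$ for every $k$.

**Theorem 1.** *Fix $c\ge1$, orders $n_i\ge m$, stable diagonal matrices $A^{(i)}$ and nondegenerate LN parameters. For Lebesgue-almost every choice of the matrices $B^{(i)},C^{(i)},U_l^{(i)}$, the Deep SSM is admissible.*

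*Proof.* See Appendix B. ∎

Under (A2), the derivative of $s_{\rm in}\mapsto s^{(i)}$ at zero is block triangular with surjective diagonal blocks, so it has a right inverse. Let $\mu\ge1$ bound the induced $\|\cdot\|_\infty$ norms of such right inverses for all $i\le\xi$. In general $\mu$ depends on $L$. If the model is *memoryless*, meaning that all $A^{(i)}=0$, these derivatives are block diagonal with equal blocks, and one $\mu$ works for every $L$.

## IV. Output error analysis for Deep SSMs

Let $\mathcal N^0$ be admissible, with layer maps $Z_i^0$. We call a Deep SSM $\mathcal N$ of any orders *$\delta$-close* if $\max_i\|Z_i-Z_i^0\|_L\le\delta$.

**Theorem 2.**

*(i) There are $\delta,a,\kappa>0$, depending only on $\mathcal N^0$, with the following property. For every $L$, every $\delta$-close $\mathcal N$ and every $\hat{\mathcal N}$ with $e\le\delta$, there is a rotation $R$ such that*
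$$
\|R_i\hat z^{(i)}-z^{(i)}\|_\infty\le e/\kappa\quad\text{for all } i \text{ and all inputs with }\|s_{\rm in}\|_\infty\le a .
$$

*(ii) There are $\delta,\kappa>0$, depending only on $\mathcal N^0$ and $\mu$, such that every $\delta$-close $\mathcal N$ and every $\hat{\mathcal N}$ satisfy*
$$
\kappa\min\{1,\Delta\}\le e\le\Delta/\kappa . \tag{2}
$$

The proof rests on the following static statement, in which $\hat q$ is unrestricted.

**Proposition 1.** *Let $\mathcal K$ be a compact set of regular chains. There are $\delta_1,\kappa_1>0$ such that, whenever $q$ is within $\delta_1$ of $\mathcal K$ and $|F_{\hat q}-F_q|\le\delta_1$,*
$$
\kappa_1\min_R|R\cdot\hat q-q|\le|F_{\hat q}-F_q| .
$$

*Proof.* See Appendix A. ∎

**Lemma 1.** *Let $Z$ be a polynomial map of degree at most two between normed spaces, and let $\|Z\|$ be its supremum on the unit ball. On that ball, $\|\partial Z\|\le9\|Z\|$ and $\|\partial^2Z\|\le8\|Z\|$. If $\|Z(s)\|\le S$ on a ball of radius $\theta\le1$ whose center lies in the unit ball, then $\|Z\|\le11S/\theta^2$.*

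*Proof.* Evaluation at $0$ and $\pm s$ bounds the constant, linear and quadratic parts by $\|Z\|$, $\|Z\|$ and $2\|Z\|$. Polarization bounds the bilinear form by $4\|Z\|$, which gives the derivative bounds. For the last claim, apply the same bounds to $t\mapsto Z(s^0+\theta t)$, where $s^0$ is the center, and evaluate at $\|t\|\le2/\theta$. ∎

*Proof of Theorem 2.* We take $\delta,a\le1$ and write $\lesssim$ for inequalities whose constants depend only on $\mathcal N^0$. Stability of the blocks of $\mathcal N^0$ gives $\|Z_i\|_L\lesssim1$ uniformly in $L$. The map $\Phi$ is 1-Lipschitz, has a bounded second derivative and takes values in the unit ball. As in [1], we have the recursion
$$
\|\hat z^{(i)}-z^{(i)}\|_\infty\le\|\hat Z_i-Z_i\|_L+9\|Z_i\|_L\|\hat s^{(i-1)}-s^{(i-1)}\|_\infty . \tag{3}
$$
Applied after the best rotation, it gives the upper bound in (2).

*Step 1: one rotation for each past.* Let $\mathcal K$ be the compact closure in (A1). By (3) and Lemma 1, the frozen chains of $\mathcal N$ along inputs with $\|u\|_\infty\le a$ are at distance $\lesssim a+\delta$ from $\mathcal K$. Varying $u_k$ over the unit ball shows that $|F_{\hat q^{u,k}}-F_{q^{u,k}}|\le e$. For small $a$ and $\delta$, Proposition 1 therefore gives rotations $R^{u,k}$ with
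$$
|R^{u,k}\cdot\hat q^{u,k}-q^{u,k}|\lesssim e . \tag{4}
$$

*Step 2: the rotations nearly agree.* Rotate the maps $\hat Z_i$ so that $R^{0,0}$ is the identity, and write $R=R^{u,k}$. The quadratic parts do not depend on $(u,k)$. Comparing (4) at $(u,k)$ and at $(0,0)$ gives
$$
|R_i\circ H_i\circ R_{i-1}^\top-H_i|\lesssim e .
$$
If $\|R_{i-1}-I\|\lesssim e$, it follows that $|(R_i-I)H_i|\lesssim e$. By (R1), the coordinates of $H_i^0$ are linearly independent. For small $\delta$ those of $H_i$ are uniformly so, and hence $\|R_i-I\|\lesssim e$.

Since $R_0=I$, induction gives this for every $i$, and (4) becomes $|\hat q^{u,k}-q^{u,k}|\lesssim e$. Applying the recursion (3) to these two chains at $v=u_k$ proves (i).

*Step 3: from signals to layer maps.* Let $G_i$ and $G_i^0$ be the maps $s_{\rm in}\mapsto s^{(i)}$ of $\mathcal N$ and $\mathcal N^0$. The chain rule and Lemma 1 give
$$
\|\partial G_i(u)-\partial G_i^0(0)\|\lesssim a+\delta\qquad(\|u\|_\infty\le a).
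$$
Decrease $a$ and $\delta$ so that the left side is at most $1/(2\mu)$. Let $P$ be a right inverse of $\partial G_i^0(0)$ with norm at most $\mu$, and put $\theta=a/(2\mu)$.

The map $t\mapsto G_i(Pt)-G_i(0)-t$ vanishes at zero and is $\frac12$-Lipschitz on the ball of radius $2\theta$. By the contraction principle, the inputs with $\|u\|_\infty\le a$ produce every sequence $s^{(i)}$ within $\theta$ of $G_i(0)$. This also holds trivially for $i=0$.

Put $Y=\hat Z_i-Z_i$. For these inputs, part (i) and Lemma 1 give
$$
\|Y(s^{(i-1)})\|_\infty\le\|\hat Z_i(s^{(i-1)})-\hat Z_i(\hat s^{(i-1)})\|_\infty+\|\hat z^{(i)}-z^{(i)}\|_\infty\lesssim(1+\|Y\|_L)\,e .
$$
The last claim of Lemma 1 yields $\|Y\|_L\lesssim\theta^{-2}(1+\|Y\|_L)e$. If $e$ is below a threshold depending only on $\mathcal N^0$ and $\mu$, we absorb $\|Y\|_L$ on the left and obtain $\Delta\lesssim\theta^{-2}e$. Above the threshold, the lower bound in (2) holds after decreasing $\kappa$. ∎

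**Remark 2.** Some hypothesis on $\mathcal N^0$ is needed. For $m=\xi=2$, the memoryless layer maps $\beta_1v_1$, $\beta_2s$ and $\beta_3Vs$ give the output
$$
\frac{\beta_1\beta_2\beta_3\,v_1}{\sqrt{1+\beta_1^2(1+\beta_2^2)v_1^2}}\,V .
$$
This depends on only two combinations of the three parameters, so $e=0$ and $\Delta>0$ can occur together.

## V. Model reduction for Deep SSMs

### A. Layerwise reduction is optimal up to a constant

For orders $r=(r_1,\dots,r_\xi)$, let $E(r)$ be the infimum of $e$ over all Deep SSMs with these orders. This covers every form of retraining. Let $\epsilon_i(r_i)$ be the infimum of $\|\hat Z_i-Z_i\|_L$ when only block $i$ is replaced, by a block of order $r_i$ and any rank $c$.

**Corollary 1.** *In the setting of Theorem 2(ii), suppose that $\mathcal N$ has nondegenerate LN parameters. Then, for every $r$,*
$$
\kappa\min\Big\{1,\max_i\epsilon_i(r_i+m)\Big\}\le E(r)\le\kappa^{-1}\max_i\epsilon_i(r_i).
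$$

*Proof.* The upper bound follows from (2) by reducing each block separately. For the lower bound, it suffices to realize $(R\cdot\hat Z)_i$ by a block of order $r_i+m$ with the LN parameters of $\mathcal N$.

By nondegeneracy, there is a real matrix $\Psi$ with
$$
\Psi\big(W_{i-1}s+\gamma_2^{(i-1)}\big)=\hat W_{i-1}R_{i-1}^\top s+\hat\gamma_2^{(i-1)}\quad\text{for all }s .
$$
For $i=1$, take $\Psi=I$. Replace $\hat B$ by $\hat B\Psi$, and add $m$ states with pole zero that hold $u_k$. With $O=VR_iV^\top$, use the output
$$
O\hat y_k+(O\Psi-I)u_k+t\|\hat x_k\|^2\mathbf 1 .
$$
For large $t$, all its quadratic forms are positive semidefinite. Since $V^\top O=R_iV^\top$ and $V^\top\mathbf 1=0$, its layer map is $(R\cdot\hat Z)_i$. ∎

The constant is the same for all $\delta$-close models, whatever their orders and however small their layerwise errors.

### B. States cannot be moved between layers

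**Theorem 3.** *For every $m\ge2$, $\xi\ge1$, $\varepsilon>0$ and nondegenerate LN parameters, there is $\eta>0$ with the following property. For all integers $n_1,\dots,n_\xi\ge0$, there is a Deep SSM with $c=1$ and orders $n_i+m$ such that, for every $L\ge4\max_in_i$,*
$$
E(r)<\eta\quad\Longrightarrow\quad r_i\ge n_i\ \text{ for every }i .
$$

*Proof.* Theorem 1 gives an admissible memoryless model $\mathcal N^0$ with $c=1$ and orders $m$. Its constants $\delta,\kappa$ in Theorem 2(ii) do not depend on $L$. Put $\alpha=\min\{1,\delta/2\}$ and $\eta=\kappa\alpha/2$.

For $n\ge1$ and $N=2n$, let $\lambda_1,\dots,\lambda_n$ be the roots of $\lambda^N=-\frac12$ in the upper half-plane. Together with their conjugates they are all the roots, so
$$
h[t]:=\frac1n\operatorname{Re}\sum_{l=1}^n\lambda_l^t=\begin{cases}(-1/2)^{t/N},&N\mid t,\\0,&\text{otherwise.}\end{cases}
$$

By nondegeneracy, there is $\ell\in\mathbb R^m$ such that $\ell^\top u_k^{(i)}$ is the first coordinate of $s_k^{(i-1)}$. If $n_i\ge1$, append $n=n_i$ states to block $i$. They have poles $\lambda_l$, input matrix $\mathbf 1\ell^\top$, output matrix $\alpha_i\sqrt{m\varepsilon}\,n^{-1}V\mathbf e_1\mathbf 1^\top$ and no quadratic output. Here $0<\alpha_i\le\alpha$, and for the theorem we take $\alpha_i=\alpha$. Then
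$$
Z_i(s)=Z_i^0(s)+\alpha_i\,\big(h*(\mathbf e_1^\top s)\big)\,\mathbf e_1 .
$$
Since $\sum_t|h[t]|=2$, the new model is $\delta$-close.

Suppose $r_i<n_i$, and fix a rotation $R$. For $\beta\in\mathbb R^N$, consider the two layer inputs $s_k^\pm=\pm\beta_k\mathbf e_1$ for $0\le k<N$, followed by zeros. At time $N-1$, the difference of the two states of $(R\cdot\hat Z)_i$ is real-linear in $\beta$ and lies in $\mathbb C^{r_i}$. As $2r_i<N$, it vanishes for some $\beta$ with $\max_k|\beta_k|=1$. The two outputs of $(R\cdot\hat Z)_i$ then agree from time $N$ on.

The two outputs of $Z_i$ at time $N+k$, for $0\le k<N$, differ by $\alpha_i|\beta_k|$ in norm. Hence $\Delta\ge\alpha_i/2$. For $\alpha_i=\alpha$, inequality (2) gives $e\ge\eta$. ∎

**Corollary 2.** *Let $\xi\ge2$, and take $\eta$ from Theorem 3.*

*(i) For every $n\ge1$, some Deep SSM with $n+\xi m$ states in total needs at least $\xi n$ states to reach an error below $\eta$ on horizons $L\ge4n$, if the orders must satisfy $r_1\ge\dots\ge r_\xi$. For no model does this restriction cost a factor larger than $\xi$.*

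*(ii) Fix $n>\xi m$. For all large $L$, there is a Deep SSM with all orders equal to $n+m$ that has the following two properties.*

- *Some allocation of $n+\xi m$ states has $E(r)=O(L^{-1/4})$.*
- *Suppose that orders and blocks minimize $f$ in (1) to within a factor of two, under the budget $\sum_ir_i\le(\xi-1)n+\xi m$. Then these orders have $E(r)\ge\eta$.*

*Proof.* For (i), apply Theorem 3 to $(0,\dots,0,n)$. Conversely, any model can be padded with unused states to the order $\max_ir_i$ in every layer. This multiplies the total by at most $\xi$.

For (ii), use the construction above with all $n_i=n$, with $\alpha_\xi=\alpha$, and with $\alpha_i=\alpha L^{-1/4}$ for $i<\xi$. Constants in this proof may depend on $n$ but not on $L$. Deleting the appended states from the layers $i<\xi$ gives $e=O(L^{-1/4})$ by (2).

Deleting only the appended states of the last layer meets the budget and gives $f=O(\tilde G_\xi)$. Now suppose that $r_i<n$ for some $i<\xi$. Consider the $N\times N$ Hankel matrix formed from the numbers
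$$
\mathbf e_1^\top V^\top\operatorname{Re}\big(h_1^{(i)}[t]\big)\ell,\qquad 1\le t<2N .
$$
It is antidiagonal, and all its singular values are equal and of order $L^{-1/4}$. The corresponding matrix of the reduced block has rank at most $2r_i<N$. Thus $\|\mathcal S^{(i)}-\hat{\mathcal S}^{(i)}\|_{h^2_L}=\Omega(L^{-1/4})$.

Since $\|h_1^{(\xi)}\|_{\ell^2_L}$ is bounded below, (1) gives $\tilde G_i=\Omega(\sqrt L\,\tilde G_\xi)$. Hence $f=\Omega(L^{1/4}\tilde G_\xi)$. For large $L$, a near-minimizer must therefore have $r_i\ge n$ for all $i<\xi$. This leaves $r_\xi\le\xi m<n$, and the proof of Theorem 3 applied to layer $\xi$ gives $E(r)\ge\eta$. ∎

## VI. Summary

For generic Deep SSMs with LQO blocks of order at least the width, we have shown that a small worst-case output error forces small layerwise errors. The layerwise approach of [1] can therefore be improved by at most a constant factor, after allowing for rotations and $m$ spare states per layer. Its rule for allocating orders, in contrast, can lose a factor equal to the depth.

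Our constants come from compactness. We have not estimated their dependence on $m$, $\xi$ or $\varepsilon$, so large constant gains from retraining remain possible. The results do not cover wider or deeper competitors, or average errors on a data set. In particular, they do not conflict with the experiments in [1].

## Appendix A. Proof of Proposition 1

### A. The tower of fields

Suppose that levels $1,\dots,i$ of $q$ are regular. A zero of $1+z_i^\top Qz_i$ at a good point is simple, because the differential $2z_i^\top Q\,\partial z_i$ is nonzero there. So this function is not a square in the function field of $X_{i-1}$.

Taking $Q=I$ and using induction, $X_i$ is irreducible, and its function field satisfies
$$
K_i=K_{i-1}(\sigma_i),\qquad [K_i:K_{i-1}]=2,\qquad K_0=\mathbb C(v).
$$
Every element of $K_i$ is uniquely $g_0+g_1\sigma_i$ with $g_0,g_1\in K_{i-1}$. We call $g_1\sigma_i$ its *odd part*. The coordinates of $z_i$ are algebraically independent, since good points exist. So are those of $s_i$, since $\det\partial\Phi=\sigma_i^{-d-2}\ne0$.

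At real $v$, each of the $2^i$ choices of signs for $\sigma_1,\dots,\sigma_i$ gives real-analytic *branches* of $s_i$. Each choice embeds $K_i$ into the fraction field of analytic functions on any real ball. We identify $K_i$ with its image under the positive choice. The branches of an element are then its conjugates over $K_0$. The *degree* of an algebraic function will mean its degree over $K_0$.

**Lemma 2.** *If levels $1,\dots,i$ are regular, every $g\in K_i\setminus K_{i-1}$ has degree $2^i$.*

*Proof.* Near the point $v^\star$ of (R3), the variety $X_{i-1}$ has $2^{i-1}$ sheets. The function $\rho_i$ has a simple zero on one sheet and no zero on the others. A small loop around this zero set exchanges two sheets of $X_i$, which differ only in the sign of $\sigma_i$, and fixes all the others.

The germs $g^+$ and $g^-$ of $g$ on these two sheets differ, because $g$ has a nonzero odd part. If $g$ had degree less than $2^i$, each germ would occur on at least two sheets. Then $g^+$ would equal the germ on a third sheet. Continuing around the loop would show that $g^-$ equals that germ too, a contradiction. ∎

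### B. Limits of arbitrary chains

Let $\hat q^\nu$, $\nu=1,2,\dots$, be arbitrary chains, with signals $\hat z_i^\nu$ and $\hat s_i^\nu$. Call a sequence of real rational functions *tame* if its numerators and denominators have bounded polynomial degrees and its denominators are positive at all real points.

**Lemma 3.** *Let $0\le i\le\xi$ and let $(g_\nu)$ be tame. There are polynomials of bounded total degree of the form*
$$
P_\nu(v,y)=b_\nu(v)\prod_{\text{branches of }\hat s_i^\nu}\big(y-g_\nu(\hat s_i^\nu(v))\big),\qquad b_\nu>0,
$$
*where the product has $2^i$ factors. If $g_\nu(\hat s_i^\nu)\to g$ pointwise on a real ball and $g$ is analytic, then $g$ has degree at most $2^i$.*

*Proof.* Start with the polynomial $G(s,y)$ obtained from $y-g_\nu(s)$ by clearing the denominator. The product $G(s,y)G(-s,y)$ is even in $s$. After substituting $s=\Phi(z)$ and multiplying by a bounded power of $1+\|z\|^2$, it becomes a polynomial in $(z,y)$. Substitute $z=\hat q_i^\nu(s')$ and repeat for the levels $i-1,\dots,1$. This gives $P_\nu$.

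Normalize the coefficient vectors of the $P_\nu$ and take a convergent subsequence. Its limit $P$ is nonzero, has degree at most $2^i$ in $y$, and satisfies $P(v,g(v))=0$. ∎

We will use this together with the primitive element theorem. If every real linear combination of finitely many functions has degree at most $N$, then they generate a field of degree at most $N$ over $K_0$.

**Lemma 4.** *If $q$ is regular and $|F_{\hat q^\nu}-F_q|\to0$, then, along a subsequence and after rotations, $\hat q^\nu\to q$.*

*Proof.* We pass freely to subsequences and smaller real balls. Suppose that $\hat z_{i+1}^\nu\to z_{i+1}$ pointwise on a ball, as is the case for $i=\xi$. We show that, after a rotation at level $i$, both $\hat s_i^\nu\to s_i$ and $\hat z_i^\nu\to z_i$.

*Step 1: the odd parts converge.* Let $J^+$ be a left inverse of $J_{i+1}$. Let $g$ be a coordinate of $J^+z_{i+1}$, and let $g_\nu$ be the same coordinate of $J^+\hat z_{i+1}^\nu$. The odd part of $g$ is a coordinate of $s_i$, so $g$ has degree $2^i$ by Lemma 2. The limit polynomial of Lemma 3 is therefore $b(v)\prod_\tau(y-g^\tau)$, where $b\ne0$ and the $g^\tau$ are the branches of $g$.

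Restrict to a closed ball on which $b$ has no zero and the $g^\tau$ are pointwise distinct. There the roots of $P_\nu$ converge uniformly to the $g^\tau$, one to each. Let $g_\nu^-$ be the branch obtained from $g_\nu$ by replacing $\hat s_i^\nu$ with $-\hat s_i^\nu$. By connectedness of the ball, along a subsequence $g_\nu^-$ converges to a single branch $g'\ne g$.

The functions $g_\nu+g_\nu^-$ and $g_\nu g_\nu^-$ are even polynomials in $\hat s_i^\nu$, so they are tame functions of $\hat s_{i-1}^\nu$. By Lemma 3, the field $K'=K_0(g+g',gg')$ has degree at most $2^{i-1}$.

On the other hand, $K'(g)\supseteq K_0(g)=K_i$ and $[K'(g):K']\le2$. Hence $K'(g)=K_i$, and $K'$ has degree exactly $2^{i-1}$. Lemma 2 now forces $K'=K_{i-1}$. Thus $g'$ is the conjugate of $g$ under $\sigma_i\mapsto-\sigma_i$, and $(g_\nu-g_\nu^-)/2$ converges to the odd part of $g$. Doing this for each coordinate gives
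$$
\Gamma_\nu\hat s_i^\nu\to s_i,\qquad\text{where }\Gamma_\nu=J^+\hat J_{i+1}^\nu .
$$

*Step 2: the change of coordinates is orthogonal.* Choose $d$ points of the ball at which the values of $s_i$ form a basis. Since $\|\hat s_i^\nu\|<1$, evaluation at these points shows that $\Gamma_\nu$ is eventually invertible with a bounded inverse. We may assume that $\Gamma_\nu^{-1}\to T$, so that $\hat s_i^\nu\to Ts_i$.

The function $1-\|Ts_i\|^2$ is nonnegative, and it is not identically zero by algebraic independence. Shrink the ball so that it is positive. With $Q=I-T^\top T$,
$$
\Gamma_\nu\hat z_i^\nu=\frac{\Gamma_\nu\hat s_i^\nu}{\sqrt{1-\|\hat s_i^\nu\|^2}}\longrightarrow\frac{s_i}{\sqrt{1-\|Ts_i\|^2}}=\frac{z_i}{\sqrt{1+z_i^\top Qz_i}}=:w .
$$
The left side is a polynomial of degree at most two in $\hat s_{i-1}^\nu$. Lemma 3 gives $[K_0(w):K_0]\le2^{i-1}$.

Let $\zeta$ be the first coordinate of $z_i$. Then $\zeta^2=w_1^2/(1-w^\top Qw)$ belongs to $K_0(w)$. If $i\ge2$, the odd part of $\zeta^2$ in $K_{i-1}$ is
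$$
2\big(p_i+H_i(s_{i-1})\big)_1\,(J_is_{i-1})_1,
$$
which is nonzero by (R1). Lemma 2 therefore gives $K_{i-1}\subseteq K_0(w)$, and this is trivial for $i=1$.

It follows that $K_0(w)$ also contains $\zeta/w_1=\sqrt{1+z_i^\top Qz_i}$. If $Q\ne0$, this root lies outside $K_{i-1}$ by (R2), contradicting the degree bound. Hence $T$ is orthogonal. After the rotation $R_i=T^\top$, which does not change the later signals, we have $\hat s_i^\nu\to s_i$ and $\hat z_i^\nu\to z_i$.

*Step 3: the coefficients converge.* Downward induction gives a ball on which $\hat s_{i-1}^\nu\to s_{i-1}$ and $\hat q_i^\nu(\hat s_{i-1}^\nu)\to q_i(s_{i-1})$ for every $i$. By algebraic independence, the values of $s_{i-1}$ on this ball contain a set of nodes for unique quadratic interpolation. Interpolation is continuous in the nodes and values, so $\hat q_i^\nu\to q_i$. ∎

### C. First-order rigidity

**Lemma 5.** *Let $q$ be regular. Suppose that the derivative of $F_q$ in a direction $\dot q$ vanishes on the unit ball. Then $\dot q$ is tangent to the rotation orbit of $q$.*

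*Proof.* The variations of the signals satisfy $\dot s_0=0$ and
$$
\dot z_i=\dot q_i(s_{i-1})+\partial q_i(s_{i-1})\dot s_{i-1},\qquad
\dot s_i=\frac{\dot z_i}{\sigma_i}-\frac{z_i^\top\dot z_i}{\sigma_i^3}\,z_i . \tag{5}
$$
Thus $\dot z_i$ is a regular function on $X_{i-1}$, and $\dot s_i$ is odd in $\sigma_i$.

Suppose that $\dot z_{i+1}=\Theta_{i+1}z_{i+1}$ for a constant real matrix $\Theta_{i+1}$. This holds for $i=\xi$ with $\Theta_{\xi+1}=0$. Taking odd parts gives
$$
\dot J_{i+1}s_i+J_{i+1}\dot s_i=\Theta_{i+1}J_{i+1}s_i .
$$
Since $J_{i+1}$ is injective, $\dot s_i=\Theta_is_i$ for a constant real matrix $\Theta_i$. Differentiating $z_i=s_i/\sqrt{1-\|s_i\|^2}$ yields
$$
\dot z_i=\Theta_iz_i+(z_i^\top\Theta_iz_i)\,z_i . \tag{6}
$$

We claim that $H_i^\top\Theta_iH_i\equiv0$. For $i=1$, compare the terms of degree six in (6).

For $i\ge2$, take a zero $x\in X_{i-2}$ of $\rho_{i-1}$ near the good zero given by (R3). Approach $x$ through points with $\sigma=\sigma_{i-1}\ne0$. By (5), $\dot z_i=O(|\sigma|^{-4})$, whereas $\sigma^2z_i\to H_i(z_{i-1}(x))$. Multiplying (6) by $\sigma^6$ shows that $H_i^\top\Theta_iH_i$ vanishes at $z_{i-1}(x)$.

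As $x$ varies, these values cover an open piece of the quadric $z^\top z=-1$. Their scalar multiples fill an open subset of $\mathbb C^d$, so the claim follows by homogeneity.

By (R1), the image of $H_i$ has an interior point. Hence $\Theta_i$ is skew-symmetric, and (6) reduces to $\dot z_i=\Theta_iz_i$. This completes the downward induction. With $\Theta_0=0$, equation (5) and algebraic independence give
$$
\dot q_i(s)=\Theta_iq_i(s)-\partial q_i(s)\Theta_{i-1}s .
$$
This is the derivative of $\exp(t\Theta)\cdot q$ at $t=0$. ∎

*Proof of Proposition 1.* We may measure chains by the Euclidean norm of their coefficients, since all norms on chains are equivalent. If the proposition fails, there are chains $q^\nu\to q\in\mathcal K$ and $\hat q^\nu$ such that
$$
e_\nu:=|F_{\hat q^\nu}-F_{q^\nu}|\to0,\qquad D_\nu>\nu e_\nu ,
$$
where $D_\nu$ is the distance from $q^\nu$ to the orbit of $\hat q^\nu$. Rotate $\hat q^\nu$ so that it attains this distance.

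By Lemma 4, $D_\nu\to0$ along a subsequence. We may also assume that $(\hat q^\nu-q^\nu)/D_\nu$ converges to a unit vector $\dot q$. The map $(q,v)\mapsto F_q(v)$ is smooth and $e_\nu/D_\nu\to0$, so the derivative of $F_q$ in the direction $\dot q$ vanishes on the unit ball. By Lemma 5, $\dot q$ is tangent to the orbit of $q$.

By minimality, however, $\hat q^\nu-q^\nu$ is orthogonal to $\frac{d}{dt}\big|_{t=0}\exp(t\Theta)\cdot\hat q^\nu$ for every tuple $\Theta$ of skew-symmetric matrices. In the limit, $\dot q$ is orthogonal to the orbit of $q$. Thus $\dot q=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

We use two standard facts. By Chevalley's theorem, images of constructible sets under regular maps are constructible, and a constructible subset of $\mathbb C^d$ with an interior point contains the complement of an algebraic hypersurface. By the Tarski–Seidenberg theorem, conditions (R1)–(R3) define semialgebraic, hence measurable, sets of chains.

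**Lemma 6.** *Suppose that levels $1,\dots,i-1$ are regular and that $(J_i,H_i)$ satisfies (R1). Then level $i$ is regular for almost every $p_i\in\mathbb R^d$. Moreover, if $H_1$ satisfies (R1) and $p_1=0$, then level 1 is regular for almost every $J_1$.*

*Proof.* Write $z_i=w+p$, where $p=p_i$ and $w=J_is_{i-1}+H_i(s_{i-1})$. The good points do not depend on $p$. By (R1), they form a nonempty Zariski open subset of $X_{i-1}$. Their image under $w$ contains the complement of a hypersurface $\Sigma$.

If (R2) fails for some $Q$, then the quadric
$$
\{w:1+(w+p)^\top Q(w+p)=0\}
$$
lies in $\Sigma$. It is therefore one of the finitely many unions of irreducible components of $\Sigma$. Its displayed equation is squarefree, so it is proportional to a fixed quadratic polynomial $\varphi$ determined by that union. Then $\nabla\varphi(-p)=0$, which confines $p$ to a proper affine subspace. Hence (R2) holds for almost every $p$.

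For (R3), choose a real $v$ at which the $2^{i-1}$ branches $w^\tau$ of $w$ are distinct and the positive branch $w^+$ is good. This is possible by Lemma 2, because $w$ has the nonzero odd part $J_is_{i-1}$ when $i\ge2$. For the complex vector $p=-w^+(v)+\sqrt{-1}\,\mathbf e_1$, the value of $\rho_i$ on branch $\tau$ has real part $\|w^\tau(v)-w^+(v)\|^2$. So $\rho_i$ vanishes on the positive branch and on no other, and (R3) holds for this $p$.

By the implicit function theorem, (R3) also holds for all nearby complex $p$. The set of complex $p$ satisfying (R3) is constructible, so it contains almost every real $p$.

For the last claim, put $q(v)=Jv+H_1(v)$. This map is a submersion almost everywhere. By the first claim, $q-q(v_0)$ is therefore regular for almost every $v_0$. Regularity is invariant under translation of $v$, so
$$
v\mapsto\big(J+\partial H_1(v_0)\big)v+H_1(v)
$$
is regular as well. By Fubini's theorem, there is one $v_0$ for which this holds for almost every $J$. ∎

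*Proof of Theorem 1.* Stable blocks map convergent sequences to convergent sequences, so $q^{0,k}$ has a limit $q^{0,\infty}$. The closure in (A1) is thus the countable set $\{q^{0,k}:0\le k\le\infty\}$, and it suffices to treat one $k$. By Fubini's theorem, we may choose the layers one at a time.

Let $i\ge2$, and write $W=W_{i-1}$ and $\gamma=\gamma_2^{(i-1)}$. In the frozen chain, the state of block $i$ is
$$
BWs+x^\circ,\qquad x^\circ=B\gamma+Ax_{k-1},
$$
where the limiting state is used if $k=\infty$. The vector $x^\circ$ does not depend on $C$ or on the $U_l$. We claim that, for almost every $(B,U)$, the matrix $[BW\ \ x^\circ]$ has rank $m$ and $\partial H_i$ has rank $d$ somewhere.

Both properties are nonvanishing conditions on polynomials in the real and imaginary parts of $(B,U)$, so one example suffices. Let the first $m$ rows of $B$ be $[W\ \ \gamma]^{-1}$. The first $m$ coordinates of $BWs$ are then $(s,0)$. The $m$-th coordinate of $x^\circ$ is $\sum_{t=0}^kA_{mm}^t$, which is nonzero because $|A_{mm}|<1$. This gives the first property.

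Let $U_lx$ consist of the $l$-th coordinate of $x$, padded with zeros, for $l\le d$, and let $U_m=0$. Then
$$
H_i(s)=(m\varepsilon)^{-1/2}V^\top(s_1^2,\dots,s_d^2,0)^\top .
$$
Since $\ker V^\top$ is spanned by $\mathbf 1$, its Jacobian has rank $d$ at $s=\mathbf 1$. This proves the claim.

For such $(B,U)$, the map $C\mapsto(J_i,p_i)$ is real-affine and surjective, and $H_i$ does not depend on $C$. By Lemma 6, level $i$ is regular for almost every $C$. The matrix $J_i+\partial H_i(s_{i-1}(0))$ is also invertible for almost every $C$.

For $i=1$, the zero input gives $p_1=0$. The same example, with the first $m$ rows of $B$ equal to $I$, shows that for almost every $(B,U)$ the map $H_1$ satisfies (R1) and $C\mapsto J_1$ is surjective. By the last claim of Lemma 6, for almost every $C$ level 1 is regular, and $J_1$ has rank $d$.

Finally, $J_{\xi+1}=W_\xi$ is injective by nondegeneracy. This proves (A1), and the chain rule gives (A2). ∎
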